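# How Narrow Can a Feature Selector Be? Attention Dimension for Out-of-Domain In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer, single-head Transformer can classify in context with patterns that are nonnegative combinations of its $M$ training patterns. Existing guarantees assume an attention dimension of at least $M$. We study how far this can be reduced when one model must solve every task whose patterns combine at most $k$ training patterns, with amplitudes in $[\lambda_*,1]$. For $\lambda_*\le1/8$ and $\sqrt M\le k\le M$, the smallest dimension is, up to absolute constants,
$$\min\{M,\ \lambda_*^{-2}k\log(eM/k),\ k^{3/2}\}.$$
The lower bound also holds for $k<\sqrt M$, and it allows unbounded weights and any function in place of the MLP. Below it, some noiseless task has error at least $1/2$ at every prompt length. The order $k^{3/2}$ is attained by a random subset of a finite-geometry graph, and can be polynomially smaller than the dimension needed with tied queries and keys. Our upper bounds are constructions, and we do not claim that gradient descent finds them.

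## 1 Introduction

In in-context learning (ICL), a Transformer labels a query using demonstrations in its prompt. A simple way to do this is to attend to the demonstrations that resemble the query and copy their label. The comparison takes place in the query–key space, so the dimension $m_a$ of that space limits the tasks a model can solve.

Li, Wang, Lu, Wan, Cui and Chen [1] analyze this mechanism in a one-layer Transformer. Each input contains one of $M$ orthogonal training-relevant patterns, with amplitude at least $\lambda_*$. Their Theorem 2 extends zero error to new orthogonal patterns in the *nonnegative cone* of the training patterns, under the standing assumption $m_a\ge M$. Later analyses of such distribution shifts [2, 3] also use heads of unrestricted rank. Known dimension bounds concern other problems, such as sparse averaging [4], nearest neighbors on a sphere [5] and linear probing [6]. The cone is different because its constraint is one-sided: a negative score on a wrong demonstration does no harm.

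We quantify how far the assumption $m_a\ge M$ can be improved when each testing pattern combines at most $k$ training patterns. We make three contributions.

First, for $\lambda_*\le1/8$, we prove a lower bound that applies to all weights, and hence to every training algorithm. It shows that dimension $\Omega(M)$ can be necessary at sparsity $M^{2/3}$, far below the full cone.

Second, we construct heads that match this bound when $k\ge\sqrt M$ or $\lambda_*^{-2}\log(eM/k)\le\sqrt k$. For $\lambda_*\le1/8$, the two bounds determine exactly when dimension $o(M)$ is possible.

Third, for $\lambda_*\le1/8$ and $k^2\ge M\log M$, we determine the order of the optimal dimension under the restriction $W_Q=W_K$. The term $k^{3/2}$ then disappears.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1_I$ is the indicator vector of $I$, and $J$ is the all-ones matrix. The letters $c,C$ denote positive absolute constants, which we do not optimize. We write $\mathcal P_k$ for the set of ordered pairs $(u,v)$ of nonnegative $k$-sparse unit vectors with disjoint supports. Throughout, $M\ge2$ (called $M_1$ in [1]), $1\le k\le M$, and $L=\log(eM/k)$.

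## 2 Problem Formulation

A prompt $P$ has $l\ge2$ demonstrations $p_i=(x_i;y_iq)$ and a query $p_{l+1}=(x_{l+1};0)$. Here $y_i\in\{\pm1\}$, and $q$ is a label embedding of norm $\beta$. The model of [1] is
$$F(P)=\mathcal R\Big(\sum_{i=1}^l p_i\,\mathrm{softmax}_i\big((W_Kp_i)^\top W_Qp_{l+1}\big)\Big),\qquad \mathcal R(z)=a^\top\mathrm{Relu}(W_OW_Vz),\tag{1}$$
where $W_K$ and $W_Q$ have $m_a\ge1$ rows. There is no residual connection. The head is *tied* if $W_K=W_Q$. A query with label $y$ is misclassified if $yF(P)\le0$, and its hinge loss is $\max\{0,1-yF(P)\}$.

Our constructions use (1) with two ReLU neurons. Our lower bounds allow the readout $\mathcal R$ to be an arbitrary function.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Out-of-domain tasks dictate the dimension.** Without noise, three dimensions suffice for all tasks on the training patterns. The whole cone needs exactly $M-1$.

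**P2. The cost of weak features saturates.** For $k\ge\sqrt M$ and $\lambda_*\le1/8$, the dimension grows as $\lambda_*^{-2}$ until it reaches the order $\min\{M,k^{3/2}\}$. Weaker features need no further dimensions.

**P3. Inhibition saves dimensions.** In the head of dimension $O(k^{3/2})$, distinct training patterns never give each other a positive score. Its score matrix is indefinite, which a tied head cannot reproduce.

### 3.2 Testing Data Modeling

Let $\mu_1,\dots,\mu_M$ be orthogonal vectors of norm $\beta$, and put $\mu(u)=\sum_iu_i\mu_i$. As in [1], the testing-relevant patterns are orthogonal vectors $\mu(u_1),\mu(u_2),\dots$, where each $u_j$ is a nonnegative unit vector. Orthogonality forces the $u_j$ to have disjoint supports. We require them to be $k$-sparse, so $k=M$ gives the whole cone. An input is
$$x=\lambda\,\mu(u_j)+\kappa\nu+n,\qquad \lambda\in[\lambda_*,1],\quad|\kappa|\le1,\quad\|n\|\le\tau .$$
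Here $0<\lambda_*\le1$, and we take the irrelevant pattern $\nu$ to be orthogonal to all $\mu_i$. As in [1], no distribution is imposed on the amplitudes.

A task gives the labels $+1$ and $-1$ to two testing-relevant patterns, and the query contains one of these two. Demonstrations of other patterns may carry any labels. A prompt is *admissible* if some demonstration contains the query's pattern.

**Definition 1.** $r^*(M,k,\lambda_*)$ is the least $m_a$ for which a single model (1) classifies every admissible prompt of every $k$-sparse task correctly when $\tau=0$.

Our bounds on $r^*$ hold for every $l\ge2$. The lower bounds establish the following strong form of failure.

**Definition 2.** A head is *blind at sparsity $k$* if there are $(u,v)\in\mathcal P_k$ and $\lambda_1,\dots,\lambda_4\in[\lambda_*,1]$ with the following property. On every list of demonstrations made of the tokens $(\lambda_1\mu(u);q)$ and $(\lambda_2\mu(v);-q)$, the queries $\lambda_3\mu(u)$ and $\lambda_4\mu(v)$ produce identical attention weights.

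These two queries have opposite labels. If the query is chosen by an independent fair coin, a blind head has error at least $1/2$ for every readout and every prompt length.

### 3.3 Out-of-Domain Generalization with Dimension Analysis

**Theorem 1 (Lower Bound).** *Let $\lambda_*\le1/8$. Every head with*
$$m_a<c\min\{M,\ \lambda_*^{-2}kL,\ k^{3/2}\}$$
*is blind at sparsity $k$. If $k\ge32$, the same holds for every head with $m_a<ckL$.*

**Theorem 2 (Upper Bound).** *For all $M,k,\lambda_*,l$, there is a model (1) with*
$$m_a\le C\min\{M,\ \lambda_*^{-2}kL,\ \max(k,\sqrt M)^{3/2},\ k^2\log M\}$$
*that has zero hinge loss on every admissible prompt of every $k$-sparse task, provided $\tau\le c\beta\lambda_*^2/M$. It puts attention at least $1-1/(4M)$ on the demonstrations containing the query's pattern.*

For fixed $\lambda_*$, the narrow heads thus keep the attention concentration and the order-$1/M$ noise tolerance stated in [1]. Comparing the two theorems gives the following.

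**Corollary 1.** *Let $\lambda_*\le1/8$.*

1. *If $k\ge\sqrt M$ or $\lambda_*^{-2}L\le\sqrt k$, then $r^*=\Theta(\min\{M,\lambda_*^{-2}kL,k^{3/2}\})$, with absolute constants.*
2. *For fixed $\lambda_*$, we have $r^*=\Theta(kL)$ throughout $32\le k\le M$.*
3. *Along any sequence of parameters, $r^*=o(M)$ if and only if $\min\{kL/(\lambda_*^2M),\ k/M^{2/3}\}\to0$.*

**Remark 1.** The hard task in Theorem 1 depends on the weights. The theorem therefore limits guarantees that cover all tasks with one model. It does not bound the average error over a fixed distribution of tasks.

### 3.4 What Does the Whole Cone Cost?

**Proposition 1.** *For every $\lambda_*\in(0,1]$, we have $r^*(M,1,\lambda_*)\le3$ and $r^*(M,M,\lambda_*)=M-1$. Every head with $m_a\le M-2$ is blind at sparsity $M$.*

Thus a model that covers the whole cone can improve on $m_a\ge M$ by exactly one dimension.

### 3.5 Can Queries and Keys Be Tied?

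**Proposition 2.** *Let $\lambda_*\le1/8$ and $k^2\ge M\log M$. If Definition 1 is restricted to tied heads, the least dimension is $\Theta(\min\{M,\lambda_*^{-2}kL\})$.*

For example, take $k=\lceil M^{0.6}\rceil$ and $\lambda_*=M^{-0.2}$. Tied heads need dimension $\Theta(M)$, whereas general heads need $\Theta(M^{0.9})$.

## 4 Conclusion and Future Works

For $\lambda_*\le1/8$, we characterized when a one-layer, single-head Transformer can cover the sparse nonnegative cone with sublinear attention dimension. We also found the optimal order when $k\ge\sqrt M$ or $\lambda_*^{-2}L\le\sqrt k$. In the remaining range, $r^*$ lies between $ck^{3/2}$ and $C\min\{M^{3/4},k^2\log M\}$, and its joint dependence on $k$ and $\lambda_*$ is open. It also remains open whether training finds the narrow heads, and what happens with several heads or a residual connection.

## References

[1] H. Li, M. Wang, S. Lu, H. Wan, X. Cui, P.-Y. Chen. Transformers as multi-task feature selectors: Generalization analysis of in-context learning. *Mathematics of Modern Machine Learning Workshop, NeurIPS*, 2023.

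[2] H. Li, M. Wang, S. Lu, X. Cui, P.-Y. Chen. How do nonlinear Transformers learn and generalize in in-context learning? *ICML*, 2024.

[3] J. Deng, D. Sow, S. Lin, Y. Liang. Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448, 2026.

[4] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

[5] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

[6] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[7] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

[9] A. E. Brouwer, H. Van Maldeghem. *Strongly Regular Graphs*. Cambridge University Press, 2022.

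[10] I. Balla. Small codes. arXiv:2305.19047, 2023.

[11] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

## A Proof of the main theorems

The lower bounds rest on Lemmas 1–4 and the constructions on Lemmas 5 and 6. All six are proved in Appendix B.

**Lemma 1.** *Let $k\ge2$ and $M\ge3$. If a head is not blind at sparsity $k$, there is a symmetric $M\times M$ matrix $S$ of rank at most $2m_a$ such that*
$$(\lambda_1u-\lambda_2v)^\top S(\lambda_3u-\lambda_4v)>0\tag{2}$$
*for all $(u,v)\in\mathcal P_k$ and $\lambda_1,\dots,\lambda_4\in[\lambda_*,1]$. If the head is tied, $S$ is positive semidefinite.*

**Lemma 2.** *Let $\lambda_*\le1/8$, let $\epsilon=4\lambda_*$, and let $K$ be an integer with $1\le K\le k/32$. If a head is not blind at sparsity $k$, there is a symmetric $N\times N$ matrix $H$ with $N\ge M/3$, unit diagonal and rank at most $2m_a$ such that:*

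- **(H1)** *$0\le u^\top Hu\le2$ for all nonnegative $K$-sparse unit vectors $u$.*
- **(H2)** *$-2\le u^\top Hv\le\epsilon$ for all $(u,v)\in\mathcal P_K$.*
- **(H3)** *At least $3N/4$ rows have sum at least $-8\theta N/K-16$.*

*Here $\theta=1$ in general, and one may take $\theta=\epsilon$ for a tied head.*

**Lemma 3.** *Let $H$ be a symmetric $N\times N$ matrix with unit diagonal satisfying (H1)–(H3), where $0<\epsilon\le1/2$ and $\epsilon\le\theta\le1$. If $K\ge900$ and $N\ge10^4K$, then*
$$\operatorname{rank}H\ge c\min\{N,\ \epsilon^{-2}K\log(N/K),\ K^{3/2}/\theta\}.$$

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If a symmetric $N\times N$ matrix $H$ with unit diagonal satisfies (H1) and (H2) with $\epsilon\le1/2$, and $N\ge C_0K$, then $\operatorname{rank}H\ge cK\log(N/K)$.*

**Lemma 5.** *Suppose $A\in\mathbb R^{M\times M}$ and $\gamma>0$ satisfy*
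$$u^\top Au\ge\gamma+\lambda_*^{-1}\max\{0,v^\top Au\}\quad\text{for all }(u,v)\in\mathcal P_k.\tag{3}$$
*Then a model with $m_a=\operatorname{rank}A$ has the loss and attention guarantees of Theorem 2 whenever $\tau\le\beta\lambda_*^2\gamma/(12\|A\|)$. If $A$ is symmetric positive semidefinite, the head can be tied.*

**Lemma 6.** *Let $\delta=10^{-6}$ and let $s$ be a sufficiently large integer. Let $B$ be a symmetric $0/1$ matrix of order $s^4$ such that*
$$u^\top Bu\le s\|u\|^2+\|u\|_1^2/s\quad\text{for all }u\ge0.\tag{4}$$
*Then there is a set $U$ of at least $\delta s^4/2$ indices such that $u^\top Bu\le s/4$ for all nonnegative $\delta s^2$-sparse unit vectors supported in $U$.*

### A.1 Proof of Theorem 1

Suppose the head is not blind. For $k<10^8$, the first bound follows from $m_a\ge1$ by taking $c$ small. Otherwise apply Lemma 2 with $K=\lfloor k/10^5\rfloor$. Then $K\ge900$ and $N/K\ge10^4M/k$, so Lemma 3 gives
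$$m_a\ge c\min\{M,\ \lambda_*^{-2}kL,\ k^{3/2}/\theta\}.\tag{5}$$
Taking $\theta=1$ proves the first bound.

For the second, apply Lemma 2 with $K=\lfloor k/32\rfloor$, so that $N/K\ge eM/k$. If $N\ge C_0K$, use Lemma 4. Otherwise $L\le\log C_0$, and the first bound already gives $m_a\ge ck$. ∎

### A.2 Proof of Theorem 2

For each term of the minimum, we give a matrix satisfying (3) with $\|A\|/\gamma\le CM$. Lemma 5 then applies.

**The term $M$.** Take $A=I$ and $\gamma=1$.

**The term $\lambda_*^{-2}kL$.** We use the restricted isometry theorem [7, Chapter 9]. For $0<\eta<1$, there is a matrix $\Phi$ with $M$ columns and at most $C\eta^{-2}kL$ rows such that $\big|\|\Phi z\|^2-\|z\|^2\big|\le\eta\|z\|^2$ for all $2k$-sparse $z$.

Take $\eta=\lambda_*/4$ and $A=\Phi^\top\Phi$. Then $u^\top Au\ge3/4$, and polarization gives $v^\top Au\le\lambda_*/4$. So (3) holds with $\gamma=1/2$, and $\|A\|\le\operatorname{tr}A\le2M$.

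**The term $k^2\log M$.** By Hoeffding's inequality for random sign vectors, there are $M$ unit vectors in dimension $Ck^2\log M$ whose pairwise inner products have magnitude at most $1/(4k)$. Let $G$ be their Gram matrix and put $A=G-J/(4k)$. The off-diagonal entries of $A$ are nonpositive, $\|A\|\le2M$, and $u^\top Au\ge1-\|u\|_1^2/(2k)\ge1/2$.

**The term $\max(k,\sqrt M)^{3/2}$.** Put $k'=\max(k,\sqrt M)$. By Bertrand's postulate, choose an odd prime $s\le C\sqrt{k'}$ that is large enough for Lemma 6 and satisfies $\delta s^2\ge k'$. Fix a nonsquare $\omega\in\mathbb F_s$. On $\mathbb F_s^4$ define
$$\phi(x)=x_1^2+x_2^2+x_3^2+\omega x_4^2,\qquad B_{xy}=\mathbb 1[\phi(x-y)=0].$$
Let $\phi^*$ be the same form with $\omega^{-1}$ in place of $\omega$, and write $e(t)=\exp(2\pi it/s)$.

For $t\ne0$, the quadratic Gauss sum is $\sum_{z\in\mathbb F_s}e(tz^2)=\chi(t)\mathfrak g$, where $\chi$ is the quadratic character and $\mathfrak g^2=\pm s$. Completing four squares and using $\chi(\omega)=-1$ gives
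$$\sum_x e(t\phi(x)+\xi\cdot x)=-s^2e\big(-\phi^*(\xi)/(4t)\big).$$
At $t=0$ the left side equals $s^4\mathbb 1[\xi=0]$. Averaging over $t\in\mathbb F_s$, the eigenvalue of $B$ at the character $\xi$ is
$$\sum_{\phi(x)=0}e(\xi\cdot x)=s+s^3\mathbb 1[\xi=0]-s^2\mathbb 1[\phi^*(\xi)=0].\tag{6}$$

Hence $B\preceq sI+J/s$, which implies (4). Also, $I-B/s$ has norm at most $s^2$, and its rank is the number of zeros of $\phi^*$. That number is $s^3-s^2+s$, by (6) at $\xi=0$ with the two forms exchanged.

The set $U$ of Lemma 6 has size at least $\delta s^4/2\ge k'^2\ge M$. Let $A$ be the principal submatrix of $I-B/s$ on $M$ elements of $U$. Its off-diagonal entries are nonpositive, and $u^\top Au\ge3/4$ for all nonnegative $k$-sparse unit $u$. So (3) holds for every $\lambda_*$ with $\gamma=3/4$. Finally, $\operatorname{rank}A\le s^3\le Ck'^{3/2}$ and $\|A\|\le s^2\le CM$. ∎

### A.3 Proof of Proposition 1

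For $k=1$, take $A_{ij}=1-2(i-j)^2$. This matrix has rank at most $3$, unit diagonal and negative off-diagonal entries, so Lemma 5 applies.

For $k=M$, take $A=I-J/M$, which has rank $M-1$. If $(u,v)\in\mathcal P_M$, then $u$ has at most $M-1$ nonzero entries. Hence $u^\top Au=1-\|u\|_1^2/M\ge1/M$, while $v^\top Au\le0$. Lemma 5 applies again.

Now let $m_a\le M-2$. The kernel of $z\mapsto W_Q(\mu(z);0)$ contains a plane. Write $z=z_+-z_-$ for the decomposition into positive and negative parts. On the unit circle of this plane, $\|z_+\|-\|z_-\|$ is odd and continuous, so it vanishes at some $z$. Then $u=z_+/\|z_+\|$ and $v=z_-/\|z_-\|$ form a pair in $\mathcal P_M$ with $W_Q(\mu(u);0)=W_Q(\mu(v);0)$. The head is therefore blind, with all amplitudes equal to $1$. ∎

### A.4 Proof of Proposition 2

The first two matrices of Section A.2 are positive semidefinite, which gives the upper bound.

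If $k<10^8$, then $M$ is bounded and the lower bound is trivial. Otherwise (5) holds with $\theta=4\lambda_*$. Its last term can be dropped at the cost of a constant, because $k^2\ge M\log M$ gives
$$\min\{M,\lambda_*^{-2}kL\}\le\lambda_*^{-1}\sqrt{MkL}\le C\lambda_*^{-1}k^{3/2}.\qquad∎$$

## B Proof of key lemmas

### B.1 Proof of Lemma 1

Put $A_{ij}=(\mu_i;0)^\top W_K^\top W_Q(\mu_j;0)$ and $b_j=(0;q)^\top W_K^\top W_Q(\mu_j;0)$. Then $\operatorname{rank}A\le m_a$.

On the prompts of Definition 2, the attention weights depend on the query only through the gap between the scores of the two token types. The gaps for the two queries differ by
$$\Gamma=(\lambda_1u-\lambda_2v)^\top A(\lambda_3u-\lambda_4v)+2b^\top(\lambda_3u-\lambda_4v).$$
Since the head is not blind, $\Gamma$ has no zero on $\mathcal P_k\times[\lambda_*,1]^4$.

This set is connected. Indeed, any pair can be deformed within its supports to a pair of coordinate vectors. Either coordinate vector can then be rotated to an unused coordinate through $2$-sparse vectors. For $M\ge3$, these moves connect all ordered pairs of distinct coordinates. So $\Gamma$ has a constant sign $\varsigma$.

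Exchanging $(u,\lambda_1,\lambda_3)$ with $(v,\lambda_2,\lambda_4)$ preserves the first term of $\Gamma$ and negates the second. Hence the first term alone has sign $\varsigma$. Exchanging $(\lambda_1,\lambda_2)$ with $(\lambda_3,\lambda_4)$ and averaging proves (2) for $S=\varsigma(A+A^\top)/2$.

For a tied head, $A\succeq0$. Taking all $\lambda_i=1$ then forces $\varsigma=1$. ∎

### B.2 Proof of Lemma 2

Take $S$ from Lemma 1. Write $S[u]=u^\top Su$ and $\epsilon_0=\lambda_*/(1+\lambda_*^2)\le\lambda_*$. Using the amplitudes $(1,\lambda_*,\lambda_*,1)$ in (2) gives
$$u^\top Sv<\epsilon_0(S[u]+S[v])\quad\text{for }(u,v)\in\mathcal P_k.\tag{7}$$

**Step 1: positivity.** Suppose $u_1,u_2,u_3$ are nonnegative $4K$-sparse unit vectors with disjoint supports and $S[u_i]\le0$. By (7), $u_i^\top Su_j<0$ for $i\ne j$. By (2) with amplitudes $(1,\frac13,1,\frac13)$, we have $S[(u_1+u_2)/\sqrt2-u_3/3]>0$. Summing over cyclic shifts gives
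$$\tfrac{10}9\sum_iS[u_i]+\big(1-\tfrac{2\sqrt2}3\big)\sum_{i<j}u_i^\top Su_j>0,$$
which is impossible.

So a maximal disjointly supported family of such vectors has at most two members. Delete their supports, which contain at most $8K\le M/4$ coordinates. On the remaining coordinates, $S[u]>0$ for every nonzero nonnegative $4K$-sparse $u$.

**Step 2: equal diagonal entries.** Since $M\ge32$, we can keep $2N$ of the remaining coordinates with $N\ge M/3$. Order them so that $S_{11}\le\dots\le S_{2N,2N}$, and put $d=S_{NN}>0$. By the intermediate value theorem, for each $i\le N$ there is a nonnegative unit vector $w_i$ supported on $\{i,N+i\}$ with $S[w_i]=d$.

Define $H_{ij}=w_i^\top Sw_j/d$. This matrix has unit diagonal and rank at most $2m_a$. The map $u\mapsto\sum_iu_iw_i$ preserves norms, nonnegativity and disjointness of supports, and it at most doubles sparsity. So $H$ satisfies (7) on $\mathcal P_K$, and $H[u]\ge0$ for nonnegative $2K$-sparse $u$.

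**Step 3: (H1) and (H2).** Let $u$ maximize $H[u]$ over nonnegative $K$-sparse unit vectors, with value $h$. For a uniformly random set $T\subseteq[N]$, let $u_T$ be the restriction of $u$ to $T$. Then
$$\frac{h-1}4=\mathbb E\,u_T^\top Hu_{T^c}\le2\epsilon_0h\,\mathbb E\,\|u_T\|\|u_{T^c}\|\le\frac h8 .$$
Thus $h\le2$, which proves (H1). Now (7) gives the upper bound in (H2), and $H[u+v]\ge0$ gives the lower bound.

**Step 4: (H3).** Let $|I|\le K$. Averaging (H2) over the $K$-subsets of $I^c$ gives $-2N\le\mathbf 1_I^\top H\mathbf 1_{I^c}\le\epsilon N$. Together with (H1), this yields
$$-2N\le\sum_{i\in I}\sum_jH_{ij}\le2K+\epsilon N.$$
By the left inequality, fewer than $K\le N/4$ rows have sum below $-2N/K$. This proves (H3) with $\theta=1$.

By the right inequality, the positive row sums total at most $\lceil N/K\rceil(2K+\epsilon N)\le2N(2+\epsilon N/K)$. For a tied head $H\succeq0$, so the magnitudes of the negative row sums total no more than this. Markov's inequality gives (H3) with $\theta=\epsilon$. ∎

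### B.3 Proof of Lemma 3

We show that if many rows had large norm, a random nonnegative vector would have a large positive product with $K$ of them, contradicting (H2).

**Step 1: remove the large entries.** In row $i$, let $D_i$ index the $K$ off-diagonal entries of largest magnitude, and let $R_i$ index the other off-diagonal entries. Apply (H2) to $e_i$ and the normalized positive or negative part of the row on $D_i$. This gives
$$\sum_{j\in D_i}H_{ij}^2\le\epsilon^2+4\le9,\qquad\sum_{j\in D_i}H_{ij}\le\sqrt K.$$
In particular, $|H_{ij}|\le3/\sqrt K$ for $j\in R_i$. Call a row *regular* if its sum obeys the bound in (H3). Since $\sqrt K\ge30$, a regular row has
$$\sum_{j\in R_i}H_{ij}\ge-8\theta N/K-2\sqrt K.$$

**Step 2: choose a random set.** Put
$$w=\min\Big\{\frac{\sqrt K}\theta,\frac NK\Big\},\qquad g=\Big\lfloor\min\Big\{\frac K2,\frac17\log\frac N{8K}\Big\}\Big\rfloor,$$
$$p=\frac{gw}N,\qquad\sigma=\frac{100+12\epsilon\sqrt{w/g}}{\sqrt K}.$$
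Then $w\ge30$, $g\ge1$, $pK\le g$ and $p\le1/2$. Let $T$ contain each index independently with probability $p$, and put $Y_i=\sum_{j\in T\cap R_i}H_{ij}$. For a regular row, $\mathbb EY_i\ge-10g/\sqrt K$. Call a regular row *heavy* if $\operatorname{Var}Y_i\ge2g\sigma^2$.

**Step 3: heavy rows have a positive tail.** Each summand of $Y_i$ has variance at most $9/K\le\sigma^2$. So for a heavy row, $R_i$ can be split greedily into $g$ groups, each contributing variance at least $\sigma^2$.

Let $Z$ be the centered sum over one group, and let $V\ge\sigma^2$ be its variance. Then $\mathbb EZ^4\le3V^2+9V/K\le4V^2$. Hölder's inequality gives $\mathbb E|Z|\ge V^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt V/2$. By Cauchy–Schwarz,
$$\sqrt V/4\le\mathbb EZ_+\le\sqrt V/8+\sqrt{V\Pr(Z>\sqrt V/8)}.$$
Therefore $\Pr(Z>\sigma/8)\ge1/64$.

Let $E_i$ be the event that all $g$ centered group sums exceed $\sigma/8$ and $T$ avoids $D_i\cup\{i\}$. By independence and $1-p\ge4^{-p}$,
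$$\Pr(E_i)\ge64^{-g}16^{-g}\ge e^{-7g}.$$
On $E_i$ we have $i\notin T$ and
$$\sum_{j\in T}H_{ij}\ge\frac{g\sigma}8-\frac{10g}{\sqrt K}>\frac{2g}{\sqrt K}+\epsilon\sqrt{\frac{2gw}K}.\tag{8}$$

**Step 4: few rows are heavy.** Suppose $|T|\le2gw$, and let $I$ be a $K$-set disjoint from $T$. Split $T$ into sets of size $K$ and one smaller set. Then (H2) and $\epsilon w\le\sqrt K$ give
$$\frac1K\mathbf 1_I^\top H\mathbf 1_T\le\frac{\epsilon|T|}K+\epsilon\sqrt{\frac{|T|}K}\le\frac{2g}{\sqrt K}+\epsilon\sqrt{\frac{2gw}K}.$$
By (8), fewer than $K$ of the events $E_i$ occur for such a $T$.

Chernoff's bound gives $\Pr(|T|>2gw)\le e^{-gw/3}\le e^{-10g}$. Taking the expected number of events that occur, we find that the number of heavy rows is at most
$$e^{7g}(K+Ne^{-10g})\le N/8+Ne^{-3}\le N/4.$$

**Step 5: bound the rank.** At least $N/2$ rows are regular and not heavy. Each of them has squared norm at most
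$$10+\frac{4N\sigma^2}w\le CN\Big(\frac1N+\frac\theta{K^{3/2}}+\frac{\epsilon^2}{Kg}\Big).$$
Let $H'$ be the principal submatrix on these rows. Cauchy–Schwarz on its eigenvalues gives
$$\operatorname{rank}H\ge\frac{(\operatorname{tr}H')^2}{\|H'\|_F^2}\ge c\min\{N,\ K^{3/2}/\theta,\ Kg/\epsilon^2\}.$$
The lemma follows because $g\ge c\min\{K,\log(N/K)\}$ and $K^2/\epsilon^2\ge K^{3/2}/\theta$. ∎

### B.4 Proof of Lemma 4

Let $n=\lceil K/8\rceil$, and let $u=\mathbf 1_I/\sqrt n$ for a uniformly random $n$-set $I$. If $\bar h$ is the mean off-diagonal entry of $H$, averaging (H1) over $K$-sets gives $1+(K-1)\bar h\ge0$. Hence $\mathbb E\,u^\top Hu=1+(n-1)\bar h\ge7/8$. Since $u^\top Hu\le2$, at least a tenth of the $n$-sets satisfy $u^\top Hu\ge3/4$.

A fixed $n$-set shares at least $n/100$ elements with at most a fraction $2^n(n/N)^{n/100}$ of all $n$-sets. Greedy selection therefore gives a family $\mathcal F$ of at least $\frac1{10}2^{-n}(N/n)^{n/100}$ vectors with $u^\top Hu\ge3/4$ whose supports pairwise share fewer than $n/100$ elements.

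For distinct $u,u'\in\mathcal F$, let $z$ be their common part, so that $\|z\|\le1/10$. By (H1) and (H2),
$$u^\top Hu'=(u-z)^\top Hu'+z^\top H(u'-z)+z^\top Hz\le0.5+0.05+0.02.$$
Define the norm $\|x\|_*=\max|v^\top x|$, the maximum being over nonnegative $n$-sparse unit $v$. Taking $v=u$ gives $\|Hu-Hu'\|_*\ge0.18$.

Also $\|Hu\|_*\le6$. Indeed, the part of $v$ outside the support of $u$ contributes at most $2$ in magnitude by (H2). The part inside contributes at most $4$ by (H1) and polarization.

Comparing volumes of balls in the range of $H$ gives $|\mathcal F|\le(1+12/0.18)^{\operatorname{rank}H}$. Taking logarithms proves the lemma when $C_0$ is large enough. ∎

### B.5 Proof of Lemma 5

Factor $A=X^\top Y$, where $X$ and $Y$ have $\operatorname{rank}A$ rows. Take $X=Y$ if $A\succeq0$. Define $E$ on tokens by $(E(x;y))_i=\mu_i^\top x/\beta^2$. Set $W_K=\sqrt t\,XE$ and $W_Q=\sqrt t\,YE$, with $t>0$ to be chosen.

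The map $E$ removes labels and irrelevant patterns. It sends noise to a vector of norm at most $\rho=\tau/\beta$, and $\rho\le1$ because $\gamma\le\|A\|$. The score of a matching demonstration exceeds that of a nonmatching one by
$$t(\lambda_1u-\lambda_2v+n_1-n_2)^\top A(\lambda_3u+n_3)\ge t(\lambda_*^2\gamma-6\rho\|A\|)\ge t\lambda_*^2\gamma/2,$$
where $\|n_i\|\le\rho$ and we used (3).

Choose $t$ so that $l\exp(-t\lambda_*^2\gamma/2)\le1/(4M)$. This gives the attention guarantee. The attention-weighted label $\bar y$ then satisfies $y\bar y\ge1/2$. With $W_V=(0,q^\top)/\beta^2$, $W_O=(4,-4)^\top$ and $a=(\frac12,-\frac12)^\top$, the output is $2\bar y$. The hinge loss is therefore zero. ∎

### B.6 Proof of Lemma 6

If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence
$$\Pr(Z>2\mathbb EZ+t)\le e^{-t},\qquad\Pr(Z<\mathbb EZ/2-t)\le e^{-t}.\tag{9}$$

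For $1\le r\le s$, put $\mathcal K_r=\{u\ge0:\|u\|\le1,\ \|u\|_1\le r\}$. For $u,v\in\mathcal K_s$, inequality (4) gives $2v^\top Bu\le(u+v)^\top B(u+v)\le8s$.

Every nonnegative $s^2$-sparse unit vector lies in $\mathcal K_s$. So the $s^2$ largest entries of $Bu$ have norm at most $4s$, and all its other entries are at most $4$. Thus
$$\sum_{x:\,(Bu)_x>4}(Bu)_x^2\le16s^2\quad\text{for }u\in\mathcal K_s.\tag{10}$$

**Step 1: a small net.** Let $t=\log(4s^4)$ and $h=\lceil4rt\rceil$. Given $u\in\mathcal K_r$, draw $h$ independent samples. Each equals index $y$ with probability $u_y/r$, and is blank otherwise. Let $Z_x$ count the samples $y$ with $B_{xy}=1$, so that $\mathbb EZ_x=(h/r)(Bu)_x$.

By (9) and a union bound, some sample sequence satisfies $\mathbb EZ_x/2-t\le Z_x\le2\mathbb EZ_x+t$ for all $x$. Assign one such sequence to $u$. If $u$ and $u'$ receive the same sequence, then
$$(Bu)_x\le4(Bu')_x+1\quad\text{for all }x.\tag{11}$$
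Keep one representative for each sequence that is assigned. This gives a net $\mathcal N_r\subseteq\mathcal K_r$ with $\log|\mathcal N_r|\le h\log(s^4+1)\le Cr\log^2s$.

**Step 2: a random subset.** Let $U$ contain each index independently with probability $\delta$. Consider the two pairs
$$(r,b)=(s^{3/5},s^{3/5})\quad\text{and}\quad(r,b)=(s,s^{9/20}).$$
Fix $u'\in\mathcal N_r$ and put $z=Bu'$. By (10), and by (9) applied to the sum below divided by $b^2$, the inequality
$$\sum_{x\in U:\,4<z_x\le b}z_x^2\le36\delta s^2\tag{12}$$
fails with probability at most $\exp(-4\delta s^2/b^2)$.

For the two pairs, $s^2/b^2$ equals $s^{4/5}$ and $s^{11/10}$, respectively. In each case it grows faster than $r\log^2s$. So for large $s$, some $U$ with $|U|\ge\delta s^4/2$ satisfies (12) at every point of both nets. Fix such a $U$.

**Step 3: combine the two scales.** Let $v\ge0$ be $\delta s^2$-sparse and supported in $U$, with $\|v\|\le1$. Then $\|v\|_1\le\sqrt\delta s$. Let $u\in\mathcal K_r$ have representative $u'$, and put $z=Bu'$. Splitting the entries of $z$ at $4$ and $b$, and using (11) and (12), we obtain
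$$v^\top Bu\le\|v\|_1+4v^\top z\le41\sqrt\delta\,s+4\|v\|_\infty\sum_{x:\,z_x>b}z_x.\tag{13}$$
For the first pair the last sum is empty, since $z_x\le\|u'\|_1\le b$. For the second pair it is at most $16s^2/b$, by (10).

Finally, let $u$ be as in the lemma. Write $u=u_1+u_2$, where $u_1$ contains the entries larger than $s^{-3/5}$. Then $u_1\in\mathcal K_{s^{3/5}}$, $u_2\in\mathcal K_s$ and $\|u_2\|_\infty\le s^{-3/5}$. Apply (13) with the first pair to $u^\top Bu_1$, and with the second pair to $u_2^\top Bu_2$. This gives
$$u^\top Bu\le2u^\top Bu_1+u_2^\top Bu_2\le123\sqrt\delta\,s+64s^{19/20}\le s/4$$
for large $s$. ∎

## C Related works

**Theoretical study of ICL under distribution shift.** The architecture, the amplitude parameter and the cone condition come from [1]. The subsequent paper [2] fixes the amplitude. Deng et al. [3] show, in a regression setting, that gradient descent learns a multiple of $I-J/M$ on the training features, and they identify shifts on which it fails. Proposition 1 uses the same matrix and shows that its rank is optimal for the cone.

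**Dimension bounds for attention and sparse features.** Sanford et al. [4] introduced restricted isometries into attention constructions for sparse averaging, and our second construction follows that idea. Amsel et al. [5] prove rank lower bounds for nearest-neighbor retrieval on a sphere. Garg et al. [6] show that, for $k$ small relative to $M$, linearly decoding every coordinate of a $k$-sparse vector needs dimension about $k^2$, up to logarithms. Our $k^2\log M$ construction shifts the standard incoherent Gram matrix that they use. Selecting a demonstration requires neither an isometry nor coordinate recovery, so the lower bounds for those problems do not yield Theorem 1.

**Mathematical tools.** The trace–Frobenius rank inequality is folklore [8], and Lemma 4 adapts the packing argument of compressed sensing [7, Chapter 10]. The matrix $B-I$ is the adjacency matrix of the elliptic affine polar graph, whose spectrum is classical [9]. One-sided constraints also produce the exponent $2/3$ in Balla's work on spherical codes [10], where the matrices are positive semidefinite and the constraints involve only pairs of points. The net in Lemma 6 uses Maurey's empirical method, as in [11].
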